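# On improving the oracle variance of the adaptive lasso in misspecified high-dimensional models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In a misspecified regression model of fixed dimension, the adaptive lasso is known to select the nonzero least false coefficients and to estimate them with the sandwich variance of the oracle fit. That variance can be reduced, because the scores of the discarded covariates have known mean zero. We determine how many of these scores can be put to use. We treat a class of concave generalized linear models and the Cox model, with sub-Gaussian covariates, under moment, eigenvalue and minimum signal conditions. The number $s$ of nonzero coefficients among $p$ must satisfy $s\log^2(np)=o(n^{1/2})$. A cross-fitted correction of the iterated adaptive lasso is selection consistent and asymptotically normal, with a variance that never exceeds that of the oracle. It attains the variance of the optimal combination of all $p$ scores if $p=o(n)$, and also for larger $p$ if the optimal weights lie in a prescribed $\ell_1$ ball of effective dimension $o(n)$. A minimax lower bound for linear, logistic, Poisson and Cox regression shows that this dimension condition is necessary for attaining the optimal variance uniformly.

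*Some key words*: Adaptive lasso; Cross-fitting; Least false parameter; Minimax lower bound; Model misspecification; Oracle property; Overidentification.

## 1. INTRODUCTION

A selection method has the oracle property if it finds the zero coefficients and estimates the others as precisely as the likelihood fit of the right submodel. The adaptive lasso has this property in generalized linear models (Zou, 2006) and in the Cox model (Zhang & Lu, 2007). Concave penalties retain it when the dimension $p$ far exceeds the sample size $n$ (Fan & Lv, 2011; Bradic et al., 2011; Loh & Wainwright, 2017).

Lu et al. (2012) dropped the assumption that the model is correct. Their target is the least false parameter $\beta^*$, which maximizes the limiting loglikelihood. Their Theorems 1 and 2 state that, for fixed $p$, the adaptive lasso recovers the support $S$ of $\beta^*$ and is asymptotically normal with the oracle variance $A_{SS}^{-1}B_{SS}A_{SS}^{-1}$. Here $A$ is the limiting negative Hessian and $B$ is the variance of the score. They left growing $p$ open. Normal limits of sandwich form have since been obtained in misspecified high-dimensional models by desparsifying the lasso (Bühlmann & van de Geer, 2015; Kong et al., 2021).

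Under misspecification the oracle does not make full use of its knowledge of $S$. There are $p$ valid score equations for $s=|S|$ unknowns, and it discards $p-s$ of them. For fixed $p$ the remedy is classical: the optimal combination of all the equations has variance $(A_{S\cdot}B^{-1}A_{\cdot S})^{-1}$ (Hansen, 1982; Cragg, 1983). The difficulty is to estimate that combination when $p$ is large. The results known to us for unrestricted weights require at least $p^2=o(n)$ (Donald et al., 2003; Newey & Windmeijer, 2009; Leng & Tang, 2012). For $p>n$, Belloni et al. (2018) estimate sparse weights under conditions that make them converge at a specified rate, and Chang et al. (2018) retain a small subset of the equations by penalized empirical likelihood.

We find the exact dimension condition. If the weights on the discarded scores are confined to an $\ell_1$ ball of radius $R$, the relevant quantity is $d_n=k\log(ep/k)$, with $k$ of order $\min(R^2,p)$. In §§ 2 and 3 we show, under the regularity and sparsity conditions stated there, that the best variance over this ball is attainable when $d_n=o(n)$. This extends the conclusions of Lu et al. (2012) to $p\gg n$ and replaces the oracle variance by one that can be smaller by an arbitrarily large factor. In § 4 we show that $d_n=o(n)$ is necessary, and that in the worst case nothing can be gained if $d_n/n\to\infty$.

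Two devices are borrowed. The selection step follows the multistage analysis of Zhang (2013) and Fan et al. (2018). The weights are estimated on an independent half of the sample, as in Schick (1986) and Altonji & Segal (1996). Closest in spirit is Wager et al. (2016), who showed that a cross-fitted regression adjustment in a randomized experiment need only be consistent.

## 2. IMPROVED ESTIMATION FOR MISSPECIFIED GENERALIZED LINEAR MODELS

Let $(X_i,Y_i)$ $(i=1,\dots,n)$ be independent copies of $(X,Y)$, where $X\in\mathbb R^p$ may include a constant. The law of $(X,Y)$ and the dimension $p$ may change with $n$, but the constants $C_0,\dots,C_3$ below do not. We write $\|\cdot\|$ for the Euclidean norm, $l=\log(np)$ and $\delta_n=(l/n)^{1/2}$. For simplicity $n$ is even.

The working loglikelihood is $L(\beta)=n^{-1}\sum_i\ell(Y_i,\beta'X_i)$, with gradient $U(\beta)$ and negative Hessian $H(\beta)$. Dots on $\ell$ denote derivatives in its second argument. No model is assumed for $Y$ given $X$.

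*Condition* 1. For every unit vector $u$, $E\exp\{(u'X)^2/C_0^2\}\le2$.

*Condition* 2. The function $\ell(y,\cdot)$ is concave and three times continuously differentiable, with $|\dddot\ell|\le C_0|\ddot\ell|$. There is a vector $\beta^*$ for which $\varepsilon=\dot\ell(Y,\beta^{*\prime}X)$ and $v=-\ddot\ell(Y,\beta^{*\prime}X)$ satisfy $E(\varepsilon X)=0$ and $E(\varepsilon^8+v^8)\le C_0$.

The requirements on $\ell$ hold for linear, logistic and Poisson regression. Put
$$\psi=\varepsilon X,\qquad A=E(vXX'),\qquad B=E(\psi\psi').$$

*Condition* 3. The eigenvalues of $A$ and $B$ are at least $1/C_0$.

Let $S$ be the support of $\beta^*$, with $s=|S|\ge1$, and let $Z$ be its complement. We select variables by iterating the adaptive lasso. Starting from $\hat\beta^{(0)}=0$, let $\hat\beta^{(q+1)}$ maximize
$$L(\beta)-\lambda_n\sum_{j=1}^pw_j|\beta_j|,\qquad w_j=\min\{1,(\nu_n/|\hat\beta^{(q)}_j|)^\gamma\},\tag{1}$$
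where $\gamma\ge1$ may depend on $n$. Let $\hat\beta$ be the result of $\lceil\log n\rceil$ stages, with support $\hat S$ and zero set $\hat Z$.

*Condition* 4. We have $sl^2=o(n^{1/2})$, $\lambda_n=C_1\delta_n$, $\nu_n=C_2\lambda_n$ and $\min_{j\in S}|\beta_j^*|\ge C_3s^{1/(2\gamma)}\nu_n$. The constants $C_1,C_2,C_3$ exceed thresholds that depend only on $C_0$.

With $\gamma=\log n$, the smallest nonzero coefficient need only be a large multiple of $\delta_n$.

We now describe the variances that can be reached. Fix a nonrandom unit vector $a$ supported on $S$, and consider estimating $a'\beta^*$. For $g\in\mathbb R^Z$, define $\omega(g)\in\mathbb R^p$ and $\sigma^2(g)$ by
$$\omega(g)_S=A_{SS}^{-1}(a_S-A_{SZ}g),\qquad\omega(g)_Z=g,\qquad\sigma^2(g)=\omega(g)'B\,\omega(g).\tag{2}$$
The vectors $\omega(g)$ are exactly the solutions of $A_{S\cdot}\omega=a_S$. For a nonrandom $R=R_n\in[0,\infty]$, let $g_R$ minimize $\sigma^2(g)$ subject to $\|g\|_1\le R$, and put $\sigma_R^2=\sigma^2(g_R)$. This variance is nonincreasing in $R$, and its extreme values are
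$$\sigma_0^2=a_S'A_{SS}^{-1}B_{SS}A_{SS}^{-1}a_S,\qquad\sigma_\infty^2=a_S'(A_{S\cdot}B^{-1}A_{\cdot S})^{-1}a_S .$$
The first is the oracle variance of Lu et al. (2012). For each fixed law, the second is the semiparametric efficiency bound when $S$ is known (Chamberlain, 1987).

Differentiating the convex function $\sigma^2(g)$ at zero shows that $\sigma_R<\sigma_0$ for every $R>0$ unless
$$(B_{ZS}-A_{ZS}A_{SS}^{-1}B_{SS})A_{SS}^{-1}a_S=0.\tag{3}$$
This is a redundancy condition of the kind studied by Breusch et al. (1999). It holds when the working model is correct, since then $A=B$.

To construct the estimator, divide the sample into two fixed halves $h=1,2$, with normalized loglikelihoods $L_h$ and derivatives $U_h$ and $H_h$. Let $\hat\beta_h$ maximize $L_h$ over vectors supported on $\hat S$. On half $h$, put
$$\hat\psi_i=\dot\ell(Y_i,\hat\beta_h'X_i)X_i,\qquad\hat A_h=H_h(\hat\beta_h),$$
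and let $\hat B_h$ be the average of $\hat\psi_i\hat\psi_i'$. Substituting $(\hat S,\hat A_h,\hat B_h)$ in (2) gives a convex quadratic $\hat\sigma_h^2(g)$. Let $\hat g_h$ minimize it subject to $\|g\|_1\le R$, and define
$$\hat\theta_a=\frac12\sum_{h=1}^2\big\{a'\hat\beta_h+\hat g_{3-h}'U_{h,\hat Z}(\hat\beta_h)\big\},\qquad\hat\sigma^2=\frac12\sum_{h=1}^2\hat\sigma_h^2(\hat g_h).\tag{4}$$
Every step is a convex program. The proofs show that all these quantities exist with probability tending to one; otherwise they may be defined arbitrarily. Finally, put
$$k=\min\{p,\max(1,\lceil R^2\rceil)\},\qquad d_n=k\log(ep/k).$$
All proofs are in the Appendix.

**THEOREM 1.** *Suppose that Conditions 1–4 hold and $d_n=o(n)$. Then*

(i) $\mathrm{pr}\{\mathrm{sign}(\hat\beta)=\mathrm{sign}(\beta^*)\}\to1$;

(ii) $n^{1/2}(\hat\theta_a-a'\beta^*)=n^{-1/2}\sum_{i=1}^n\omega(g_R)'\psi_i+o_p(1)$;

(iii) $n^{1/2}(\hat\theta_a-a'\beta^*)/\sigma_R\to N(0,1)$ *in distribution, and $\hat\sigma/\sigma_R\to1$ in probability.*

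*Here $\sigma_R\le\sigma_0$, with strict inequality if $R>0$ and (3) fails, and $\sigma_R=\sigma_\infty$ if $\|g_\infty\|_1\le R$.*

The theorem does not assume that $g_\infty$ is sparse, and there is no first-order cost in taking any $R$ for which $d_n=o(n)$. The choice $R=0$ gives the oracle limit with $p\gg n$. The choice $R=\infty$ gives $d_n=p$ and the following result.

**COROLLARY 1.** *Suppose that Conditions 1–4 hold and $p=o(n)$, and take $R=\infty$. For $j\in\hat S$ let $\check\beta_j$ be the estimator (4) of the $j$th coordinate, and let $\check\beta_j=0$ otherwise. Then $\mathrm{pr}(\check\beta_Z=0)\to1$ and, for every nonrandom unit vector $a$ supported on $S$,*
$$\frac{n^{1/2}a'(\check\beta-\beta^*)}{\{a_S'(A_{S\cdot}B^{-1}A_{\cdot S})^{-1}a_S\}^{1/2}}\to N(0,1)$$
*in distribution.*

It remains to ask when $\beta^*$ is sparse for a substantive reason. If the working mean is correct, $\beta^*$ is the true coefficient whatever the conditional variance may be. For an incorrect link, Lu et al. (2012) assumed a single index and the linearity condition of Li & Duan (1989). The next result needs no index structure. Its statement about zero coefficients is essentially known (Shah & Bühlmann, 2023).

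**PROPOSITION 1.** *Let $\ell(y,\eta)=y\eta-b(\eta)$ with $b$ strictly convex, and suppose that Conditions 1–3 hold and $E(Y^2)<\infty$. Suppose that $E(X_j\mid X_{-j})$ is linear in $X_{-j}$ and that $\mu(x)=E(Y\mid X=x)$ is nondecreasing in $x_j$. Then $\beta_j^*\ge0$, with equality if and only if $\mu(X)$ is almost surely a function of $X_{-j}$. The inequality is reversed if $\mu$ is nonincreasing in $x_j$.*

When an intercept is included, the design condition holds for the nonconstant covariates if they are independent or elliptically distributed. The covariates with zero coefficients may still affect the conditional variance, so (3) need not hold.

## 3. IMPROVED ESTIMATION FOR THE MISSPECIFIED COX MODEL

We now observe independent copies of $(X,Y,\Delta)$, where $Y\in[0,\tau]$ is the follow-up time and $\Delta$ is the failure indicator. For $r=0,1,2$, put
$$M_r(\beta,t)=n^{-1}\sum_{i=1}^nI(Y_i\ge t)\exp(\beta'X_i)X_i^{\otimes r}.$$
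The working criterion is the log partial likelihood, with Breslow's convention for ties,
$$L(\beta)=n^{-1}\sum_{i=1}^n\Delta_i\{\beta'X_i-\log M_0(\beta,Y_i)\}.$$
Write $v=\exp(\beta^{*\prime}X)$, $m_r(t)=E\{M_r(\beta^*,t)\}$, $\bar x(t)=m_1(t)/m_0(t)$ and $F(t)=\mathrm{pr}(Y\le t,\Delta=1)$. The following condition replaces Condition 2.

*Condition* 5. The vector $\beta^*$ satisfies $E[\Delta\{X-\bar x(Y)\}]=0$, $E(v^8)\le C_0$ and $m_0(\tau)\ge1/C_0$.

The first requirement says that $\beta^*$ is the least false parameter. Proportional hazards is not assumed, and censoring may depend on the covariates. Following Lin & Wei (1989), define
$$A=\int_{[0,\tau]}\Big(\frac{m_2}{m_0}-\bar x^{\otimes2}\Big)dF,\qquad\psi=\Delta\{X-\bar x(Y)\}-v\int_{[0,Y]}\{X-\bar x(t)\}\frac{dF(t)}{m_0(t)},$$
and $B=E(\psi\psi')$.

The selection rule (1), the variances (2) and the estimator (4) are unchanged. On half $h$, the vector $\hat\psi_i$ is obtained from $\psi_i$ by replacing $\beta^*$, $m_r$ and $F$ with $\hat\beta_h$, $M_r(\hat\beta_h,\cdot)$ and the empirical version of $F$, all computed on that half.

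**THEOREM 2.** *Suppose that Conditions 1 and 3–5 hold with these definitions, and that $d_n=o(n)$. Then all the conclusions of Theorem 1 hold for the Cox working model.*

**COROLLARY 2.** *If Conditions 1 and 3–5 hold, $p=o(n)$ and $R=\infty$, then the conclusions of Corollary 1 hold for the Cox working model.*

The partial likelihood score is not an average of independent terms, so the results on moment equations cited in § 1 do not apply to it directly. The additional work is to control the risk-set averages uniformly over all candidate weights.

## 4. THE SIZE AND LIMITS OF THE IMPROVEMENT

### 4.1. Three examples

Each example has two covariates, $S=\{1\}$, $A_{11}>0$, $A_{12}=0$ and $B_{12}\ne0$. Hence (3) fails in each.

*Example* 1. For linear or Poisson regression, let $X_1=1$ and let $X_2$ be uniform on $\{-1,1\}$. Given $X_2$, let $Y\in\{1,2,3\}$ have mean $2$ and variance $(1+\varrho X_2)/2$, where $0<\varrho<1$. Then $A$ is a multiple of the identity, $B_{11}=B_{22}=1/2$ and $B_{12}=\varrho/2$. Thus $\sigma_\infty^2/\sigma_0^2=1-\varrho^2$, which can be arbitrarily small.

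*Example* 2. For logistic regression, let $X_1$ be uniform on $\{1,2\}$ and let $\pi=\mathrm{pr}(Y=1\mid X_1)=\{1+\exp(-X_1)\}^{-1}$. Put $X_2=(2X_1-3)(Y-\pi)/\{\pi(1-\pi)\}$. Then $\beta^*=(1,0)'$, $A_{12}=0$ and
$$B_{12}=E\{X_1(2X_1-3)(1-2\pi)\}<0.$$

*Example* 3. For the Cox model, let all follow-up times be tied at $\tau$ and let $X_1$ be uniform on $\{0,1\}$. Let $\pi=\mathrm{pr}(\Delta=1\mid X_1)$ equal $1/4$ at $X_1=0$ and $1/3$ at $X_1=1$. Put $X_2=(2X_1-1)(\Delta-\pi)/\{\pi(1-\pi)\}$. Then $\beta^*=\{\log(4/3),0\}'$, $\bar x=(4/7,0)'$ and $\psi=(\Delta-\pi)(X-\bar x)$. It follows that $A_{12}=0$ and $B_{12}=3/14$.

### 4.2. A lower bound

Fix one of these four working models, and let $p\ge2$ and $R\in[1,\infty]$. Let $\mathcal P_n$ be the set of laws that satisfy Conditions 1–3, or Conditions 1, 3 and 5 for the Cox model, together with
$$S=\{1\},\qquad|\beta_1^*|\ge1/C_0,\qquad\|g_\infty\|_1\le R,$$
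where $a$ is the first coordinate vector. For an estimator $T$, which may use the knowledge that $S=\{1\}$, define the truncated risk
$$r_K(T,P)=E_P\min\{n(T-\beta_1^*)^2,K\}.$$

**THEOREM 3.** *Consider linear, logistic, Poisson or Cox regression, with $C_0$ sufficiently large.*

(i) *There is a constant $c>0$ such that*
$$\lim_{K\to\infty}\liminf_{n\to\infty}\,\inf_T\sup_{P\in\mathcal P_n}\{r_K(T,P)-\sigma_\infty^2(P)\}\ge c\min\Big(1,\liminf_{n\to\infty}\frac{d_n}n\Big).$$

(ii) *If $d_n/n\to\infty$, there are subsets $\mathcal Q_n\subset\mathcal P_n$ on which $\sigma_0^2$ and $\sigma_\infty^2$ converge uniformly to constants $V_0>V_\infty$, and*
$$\lim_{K\to\infty}\liminf_{n\to\infty}\,\inf_T\sup_{P\in\mathcal Q_n}r_K(T,P)\ge V_0 .$$

(iii) *Suppose that $l^4=o(n)$. An estimator satisfying $n^{1/2}(T-\beta_1^*)/\sigma_\infty\to N(0,1)$ along every sequence of laws from $\mathcal P_n$ exists if and only if $d_n=o(n)$.*

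In particular, the condition $p=o(n)$ in Corollaries 1 and 2 cannot be weakened by using any other estimator. Part (ii) exhibits families in which the oracle variance is minimax although it exceeds $\sigma_\infty^2$ at every law.

## 5. REMARKS

For fixed $p$, our assumptions are not weaker than those of Lu et al. (2012), who allow nonconcave likelihoods and heavier tails. Our estimator is also different, since it iterates the penalty and corrects the resulting fit. The selection step enters the proof of parts (ii) and (iii) of Theorem 1 only through $\mathrm{pr}(\hat S=S)\to1$, so any selector with that property can replace (1).

The restriction on $s$ is, up to logarithms, the square-root barrier for plug-in estimating equations described by Lin et al. (2024). Our results show that this barrier does not apply to the number of discarded scores.

Like the oracle property itself, the improvement relies on the discarded coefficients being exactly zero and on the others being detectable. When $d_n/n$ has a finite positive limit, Theorem 3 shows that some of the gain is lost, but we have not determined how much. All the results are asymptotic, and we have not studied finite-sample performance.

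## APPENDIX

We treat the two models together. The letter $C$ denotes constants that depend only on $C_0$, and "with high probability" means with probability tending to one. We write $\mathbb P_n$ for the sample average and $\|f\|_n^2=\mathbb P_nf^2$. Lemmas A1–A5 assume the conditions of Theorem 1 or Theorem 2. They are stated for the whole sample, and Lemmas A1, A2, A4 and A5 apply equally to either half.

For the generalized linear model put $\zeta=1+|\varepsilon|+v$ and $I_t\equiv1$. For the Cox model put $\zeta=1+v$ and $I_t=I(Y\ge t)$; here $m_0(t)\ge1/C_0$ and $\|\bar x(t)\|\le C$ on $[0,\tau]$. In both cases
$$E(\psi)=0,\qquad E(\zeta^8)\le C,\qquad|u'\psi|\le C\zeta(\|u\|+|u'X|).\tag{A1}$$
Hence $E(u'\psi)^4\le C\|u\|^4$. The eigenvalues of $A$ and $B$ are at most $C$.

We use the self-concordance inequality (cf. Bach, 2010; Huang et al., 2013)
$$|\nabla^3L(\beta)[u,z,z]|\le C\max_i|u'X_i|\;z'H(\beta)z.\tag{A2}$$
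For the generalized linear model it follows from Condition 2. For the Cox model, $z'H(\beta)z$ is an average of weighted variances of $z'X$ within risk sets. Its derivative along $u$ is the same average of mixed third central moments, which gives (A2) with $C=2$.

In the Cox model, for bounded $u$ and $\tilde u$, the functions $m_0$, $u'm_1$ and $u'm_2\tilde u$ are bounded and have total variation at most $C$. The same then holds for $1/m_0$, $u'\bar x/m_0$ and $u'(m_2/m_0-\bar x^{\otimes2})\tilde u$. If $f$ is any of these functions and $F_n$ is the empirical version of $F$, then
$$\sup_y\Big|\int_{[0,y]}f\,d(F_n-F)\Big|\le C\sup_t|F_n(t)-F(t)|.\tag{A3}$$

**LEMMA A1.** *Let $\mathcal U$ be a nonrandom set of at most $3p$ vectors of norm at most $C$. With high probability, for all $u,\tilde u\in\mathcal U$,*
$$\max_i|u'X_i|\le Cl^{1/2},\qquad|u'U(\beta^*)|\le C\delta_n,\qquad|u'\{H(\beta^*)-A\}\tilde u|\le Cl\delta_n .$$
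*For each nonrandom bounded $u$, we have $u'U(\beta^*)=\mathbb P_nu'\psi+o_p(n^{-1/2})$.*

*Proof.* The first inequality is a union bound. Apply Bernstein's inequality to $(u'X)^4$ truncated at $Cl^2$. Since $l^3=o(n)$, it gives $\max_{\mathcal U}\mathbb P_n(u'X)^4\le C$ with high probability. Chebyshev's inequality gives $\mathbb P_n\zeta^4\le C$ with high probability.

Consider two classes of functions. The first consists of $\varepsilon u'X$ for the generalized linear model, and of $vI_t$, $vI_tu'X$, $\Delta u'\{X-\bar x(Y)\}$ and $\Delta I(Y\le t)$ for the Cox model. The second consists of $vI_t(u'X)(\tilde u'X)$. All these functions have bounded variance. By the preceding bounds, with high probability $\|f\|_n\le C$ on the first class and $\|f\|_n\le Cl$ on the second.

Each class has at most $Cnp^2$ distinct restrictions to the sample. Symmetrization for probabilities (van der Vaart & Wellner, 1996, Lemma 2.3.7), Hoeffding's inequality given the data, and a union bound therefore show that, with high probability, $\sup|\mathbb P_nf-Ef|$ is at most $C\delta_n$ on the first class and $Cl\delta_n$ on the second. This proves the lemma for the generalized linear model.

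For the Cox model put $G(t)=\mathbb P_n[vI_tu'\{X-\bar x(t)\}]$. Then $\sup_t|G(t)|\le C\delta_n$ and
$$u'U(\beta^*)=\mathbb P_n[\Delta u'\{X-\bar x(Y)\}]-\int\frac{G(t)}{M_0(\beta^*,t)}\,dF_n(t).$$
This gives the bound on the score. The bound on $H$ follows from the uniform bounds on the $M_r$ and (A3).

Replacing $M_0$ by $m_0$ in the integral changes it by $O_p(\delta_n^2)=o_p(n^{-1/2})$. What remains is $n^{-2}\sum_{i,j}k_{ij}$, where
$$k_{ij}=\Delta_iI(Y_j\ge Y_i)v_ju'\{X_j-\bar x(Y_i)\}/m_0(Y_i).$$
These terms have bounded second moments, and for $j\ne i$ they have mean zero given observation $i$. The Hoeffding decomposition shows that the double sum equals its projection on the index $j$ plus $O_p(n^{-1})$. That projection is the average of the integral terms in $u'\psi_j$. $\square$

Let $\kappa=1/(2C_0)$. With high probability,
$$\kappa\|z\|^2\le z'H(\beta)z\le C\|z\|^2\quad\text{whenever }\|\beta-\beta^*\|_1\le1/l\text{ and }\|z\|_1\le5s^{1/2}\|z\|.\tag{A4}$$
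Indeed, Lemma A1 applied to the coordinate vectors gives $|z'\{H(\beta^*)-A\}z|\le Csl\delta_n\|z\|^2=o(1)\|z\|^2$. It also gives $\max_i|(\beta-\beta^*)'X_i|\le Cl^{-1/2}$. Integrating (A2) then shows that $z'H(\beta)z=\{1+o(1)\}z'H(\beta^*)z$.

**LEMMA A2.** *With high probability, $L$ has a unique maximizer $\beta^\circ$ among vectors supported on $S$, and*
$$\|\beta^\circ-\beta^*\|_\infty+\|U(\beta^\circ)\|_\infty\le C\delta_n .$$
*If $\mathcal U$ is as in Lemma A1 and contains the coordinate vectors, then with high probability*
$$\max_{u\in\mathcal U}\big|u'\{U(\beta^\circ)-U(\beta^*)+A(\beta^\circ-\beta^*)\}\big|\le Csl^2/n=o(n^{-1/2}).\tag{A5}$$

*Proof.* For $z$ supported on $S$ with $\|z\|_1\le1/l$, Lemma A1 and (A4) give
$$L(\beta^*+z)-L(\beta^*)\le Cs^{1/2}\delta_n\|z\|-\kappa\|z\|^2/2.$$
Since $s\delta_n=o(1/l)$, concavity and (A4) yield a unique maximizer, and $z=\beta^\circ-\beta^*$ satisfies $\|z\|\le Cs^{1/2}\delta_n$. By Taylor's theorem, (A2) and (A4), the left side of (A5) is at most $Cl\delta_n\|z\|_1+Cl^{1/2}\|z\|^2$. This proves (A5).

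Next, $U_S(\beta^\circ)=0$. For $j\in S$, apply (A5) to the $j$th column of $A_{SS}^{-1}$, padded with zeros. For this vector $u$ we obtain $z_j=u'U(\beta^*)+o(n^{-1/2})$. For $j\in Z$, take $u_S=-A_{SS}^{-1}A_{Sj}$, $u_j=1$ and zeros elsewhere. Then $u'Az=0$, so $U_j(\beta^\circ)=u'U(\beta^*)+o(n^{-1/2})$. These $p$ vectors are nonrandom and bounded, so Lemma A1 completes the proof. $\square$

**LEMMA A3.** *With high probability, $\mathrm{sign}(\hat\beta)=\mathrm{sign}(\beta^*)$.*

*Proof.* Take $C_1$ so large that $\|U(\beta^\circ)\|_\infty\le\lambda_n/4$ and $\|\beta^\circ-\beta^*\|_\infty\le\lambda_n$ with high probability. Take $C_2\ge\max(1,8/\kappa)$ and $C_3\ge4$.

Consider the stage whose weights come from $\hat\beta^{(q)}$, and call its objective $Q$. Put $\mathcal E=\{j\in Z:|\hat\beta_j^{(q)}|>\nu_n\}$, and suppose that $|\mathcal E|\le s$. Let $D(z)=L(\beta^\circ)+U(\beta^\circ)'z-L(\beta^\circ+z)\ge0$. Since $w_j=1$ on $Z\setminus\mathcal E$,
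$$Q(\beta^\circ+z)-Q(\beta^\circ)\le-D(z)-\tfrac34\lambda_n\|z_{Z\setminus\mathcal E}\|_1+\lambda_n(\|w_S\|+|\mathcal E|^{1/2})\|z\|.$$
Let $\mathcal C$ be the closed convex set on which the left side is nonnegative. On $\mathcal C$ we have $\|z\|_1\le5s^{1/2}\|z\|$. If $z\in\mathcal C$ and $\|z\|_1\le1/(2l)$, then (A4) gives $D(z)\ge\kappa\|z\|^2/2$. Hence
$$\|z\|\le2\kappa^{-1}\lambda_n(\|w_S\|+|\mathcal E|^{1/2})\le4\kappa^{-1}\lambda_ns^{1/2},\tag{A6}$$
and $\|z\|_1=o(1/l)$. So $\mathcal C$ contains zero but no point with $\|z\|_1=1/(2l)$. By convexity (A6) holds throughout $\mathcal C$. Maximizers of $Q$ therefore exist, and their differences from $\beta^\circ$ satisfy (A6).

Put $x_q=\|\hat\beta^{(q)}-\beta^\circ\|$. The set $\mathcal E$ is empty at the first stage. Afterwards $|\mathcal E|\le x_q^2/\nu_n^2\le s$, so the argument applies at every stage.

At most $x_q^2/\nu_n^2$ indices in $S$ have $|\hat\beta^{(q)}_j-\beta^\circ_j|>\nu_n$. For the others, $|\hat\beta_j^{(q)}|\ge|\beta_j^*|/2$, and Condition 4 gives $w_j\le2/(C_3s^{1/2})$. Thus $\|w_S\|\le x_q/\nu_n+2/C_3$, and (A6) gives
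$$x_{q+1}\le x_q/2+4\lambda_n/(\kappa C_3).$$
Since $2^{-\log n}s^{1/2}\to0$, the last two iterates satisfy $x_q\le9\lambda_n/(\kappa C_3)<\nu_n$ for large $n$. The signs on $S$ are therefore correct, and the last stage has $w_j=1$ on $Z$.

By the Cauchy–Schwarz inequality for $H$ and by (A4), $\|U(\hat\beta)-U(\beta^\circ)\|_\infty\le C\|\hat\beta-\beta^\circ\|$. This is below $\lambda_n/2$ when $C_3$ is large. Hence $|U_j(\hat\beta)|<\lambda_n$ on $Z$, and the optimality conditions force $\hat\beta_Z=0$. $\square$

We turn to the weights. Let $\hat A$, $\hat\psi_i$, $\hat\omega(g)$, $\hat\sigma^2(g)$ and $\hat g$ be computed with the true $S$ and with $\beta^\circ$. Since $\|\omega(g_R)\|^2\le C_0\sigma_0^2\le C$, there is a constant $C_4$ such that $\|\omega(g)\|\le C_4-1$ on
$$\mathcal G=\{g:\|g\|_1\le R,\ \|g-g_R\|\le1\}.$$
Put $\mathcal K=\{\omega:\|\omega\|\le C_4,\ \|\omega_Z\|_1\le R\}$ and $\bar k=\min(p,k+s)$. Then $\bar k\log(ep/\bar k)\le d_n+s\log(ep)=o(n)$.

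A vector with $\|\omega\|\le1$ and $\|\omega\|_1\le\bar k^{1/2}$ lies in twice the convex hull of the $\bar k$-sparse unit vectors (Plan & Vershynin, 2013, Lemma 3.1). So $\mathcal K$ lies in a fixed multiple of that hull. It follows that, for random vectors $\xi_1,\xi_2$ with bounded sub-Gaussian norms,
$$\sup_{u,\omega\in\mathcal K}\big|(\mathbb P_n-E)\{(u'\xi_1)(\omega'\xi_2)\}\big|=o_p(1).\tag{A7}$$
To see this, use bilinearity to reduce to sparse unit vectors, and then to a $1/4$-net on each support. There are at most $(9ep/\bar k)^{2\bar k}=\exp\{o(n)\}$ pairs of net points, and Bernstein's inequality applies to each sub-exponential product. Either factor in (A7) may be replaced by a bounded scalar variable.

**LEMMA A4.** *Uniformly in $\omega\in\mathcal K$ and $i\le n$,*
$$\|(\hat A-A)_{S\cdot}\,\omega\|=o_p(1),\qquad|\omega'(\hat\psi_i-\psi_i)|\le o_p(1)\,\zeta_i(1+|\omega'X_i|).$$

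*Proof.* Let $f$ range over the constant $1$ and the functions $u'X$ with $u$ a unit vector supported on $S$. Let $\tilde f$ range over $1$ and the functions $\omega'X$ with $\omega\in\mathcal K$. For any nonrandom set $\mathcal D$ of outcomes,
$$\sup_f\mathbb P_n(\zeta^2f^2I_{\mathcal D})\le C\,\mathrm{pr}(\mathcal D)^{1/2}+O_p(sn^{-1/2}).\tag{A8}$$
The first term bounds the expectation, by the Cauchy–Schwarz inequality. The second bounds the Frobenius norm of an $s\times s$ matrix of centred averages, each of variance at most $C/n$.

By (A7), $\sup\|\tilde f\|_n\le C$ with high probability. Hence
$$\sup_{f,\tilde f}\,(\mathbb P_n+E)(v|f\tilde f|I_{\mathcal D})\le C\,\mathrm{pr}(\mathcal D)^{1/4}+o_p(1).\tag{A9}$$
Let $\hat v$ be $v$ evaluated at $\beta^\circ$. We claim that
$$\sup_{t,f,\tilde f}\big|\mathbb P_n(\hat vI_tf\tilde f)-E(vI_tf\tilde f)\big|=o_p(1).\tag{A10}$$

Put $\eta_n=\max_i|(\beta^\circ-\beta^*)'X_i|$. With high probability $\eta_n\le Cl^{1/2}s\delta_n=o(1)$, and then $|\hat v_i-v_i|\le C\eta_nv_i$. By (A9) with $\mathcal D$ the whole space, we may replace $\hat v$ by $v$. By (A9) with $\mathcal D=\{v>K\}$, we may then replace $v$ by $vI(v\le K)$ at a cost of $CK^{-2}+o_p(1)$.

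In the Cox model, choose $O(K)$ grid points, including $0$ and $\tau$, so that $Y$ falls in each open gap with probability at most $1/K$. By (A9), rounding $t$ up to the grid costs $CK^{-1/4}+o_p(1)$. For each of the finitely many remaining values of $t$, (A7) applies. Letting $n\to\infty$ and then $K\to\infty$ proves (A10).

For the generalized linear model, (A10) gives the first assertion. The second follows from $|\dot\ell(Y_i,\beta^{\circ\prime}X_i)-\varepsilon_i|\le C\eta_nv_i$.

For the Cox model, (A10) says that $M_0$, $\omega'M_1$ and $u'M_2\omega$, evaluated at $\beta^\circ$, are uniformly close to $m_0$, $\omega'm_1$ and $u'm_2\omega$. Together with (A3), this gives the first assertion. It also gives uniform consistency of the plug-in estimators of
$$\omega'\bar x(y),\qquad\int_{[0,y]}m_0^{-1}\,dF,\qquad\int_{[0,y]}\omega'\bar x\,m_0^{-1}\,dF.$$
Inserting these and $|\hat v_i-v_i|\le C\eta_nv_i$ in the formula for $\psi$ gives the second assertion. $\square$

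**LEMMA A5.** *We have $\|\hat g-g_R\|=o_p(1)$ and $\hat\sigma^2(\hat g)=\sigma_R^2+o_p(1)$.*

*Proof.* The vector $\hat\omega(g)-\omega(g)$ is supported on $S$, where it equals $-\hat A_{SS}^{-1}(\hat A-A)_{S\cdot}\omega(g)$. The set $\mathcal K$ contains the unit vectors supported on $S$, so Lemma A4 shows that $\hat A_{SS}^{-1}$ is bounded with high probability. It then shows that the difference is $o_p(1)$ uniformly on $\mathcal G$. In particular $\hat\omega(g)\in\mathcal K$ for all $g\in\mathcal G$ with high probability.

For fixed $K$, the vector $\psi I(\zeta\le K)$ has bounded sub-Gaussian norm by (A1). Lemma A4 and (A7) give, uniformly on $\mathcal G$,
$$\hat\sigma(g)\ge\|\hat\omega(g)'\hat\psi\,I(\zeta\le K)\|_n=\big[E\{(\omega(g)'\psi)^2I(\zeta\le K)\}\big]^{1/2}+o_p(1).$$
By the fourth moment bound, the leading term is at least $\sigma(g)-CK^{-2}$. Since $K$ is arbitrary,
$$\inf_{g\in\mathcal G}\{\hat\sigma(g)-\sigma(g)\}\ge-o_p(1).\tag{A11}$$

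An upper bound is needed at only one point. Write $\hat\omega(g_R)=\omega(g_R)+z$. By (A1) and Lemma A4,
$$\hat\sigma(g_R)\le\|\omega(g_R)'\psi\|_n+C\big\|\zeta(\|z\|+|z'X|)\big\|_n+o_p(1)\big\|\zeta\{1+|\omega(g_R)'X|+|z'X|\}\big\|_n .$$
The first term is $\sigma_R+o_p(1)$ by Chebyshev's inequality. The others are $o_p(1)$ by (A8) and Markov's inequality, because $z$ is supported on $S$ and $\|z\|=o_p(1)$. Thus $\hat\sigma(g_R)\le\sigma_R+o_p(1)$.

Condition 3 and the optimality of $g_R$ give $\sigma^2(g)\ge\sigma_R^2+\|g-g_R\|^2/C_0$ whenever $\|g\|_1\le R$. Fix $x\in(0,1)$. With high probability, $\hat\sigma^2(g)>\hat\sigma^2(g_R)$ for all feasible $g$ with $\|g-g_R\|=x$. By convexity, every minimizer then lies within distance $x$ of $g_R$. The last assertion follows from (A11) and $\hat\sigma(\hat g)\le\hat\sigma(g_R)$. $\square$

*Proof of Theorems 1 and 2.* Part (i) is Lemma A3. We may therefore replace $\hat S$ by $S$ in (4). After this replacement $\hat g_{3-h}$ is independent of half $h$.

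Let $g$ be nonrandom and bounded. Since $U_{h,S}(\beta_h^\circ)=0$, we have $g'U_{h,Z}(\beta_h^\circ)=\omega(g)'U_h(\beta_h^\circ)$. Since $A_{S\cdot}\omega(g)=a_S$, we also have $\omega(g)'A(\beta_h^\circ-\beta^*)=a'(\beta_h^\circ-\beta^*)$. Hence (A5) and Lemma A1 give
$$a'\beta_h^\circ+g'U_{h,Z}(\beta_h^\circ)-a'\beta^*=\omega(g)'\bar\psi_h+o_p(n^{-1/2}),\tag{A12}$$
where $\bar\psi_h$ is the average of the $\psi_i$ over half $h$.

This holds for every bounded nonrandom sequence $g$. So, for each $x>0$, the probability that the remainder exceeds $xn^{-1/2}$ tends to zero uniformly over bounded $g$. By conditioning on the other half and using Lemma A5, we may take $g=\hat g_{3-h}$ in (A12).

Given the other half, $\{\omega(\hat g_{3-h})-\omega(g_R)\}'\bar\psi_h$ has mean zero and variance at most $C\|\hat g_{3-h}-g_R\|^2/n$. It is therefore $o_p(n^{-1/2})$. Averaging over $h$ proves (ii).

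Since $A_{S\cdot}\omega(g_R)=a_S$ has norm one, Condition 3 shows that $\sigma_R$ is bounded away from zero. Part (iii) follows from Lyapunov's theorem and Lemma A5. The comparisons between $\sigma_R$, $\sigma_0$ and $\sigma_\infty$ were established in § 2. $\square$

*Proof of Corollaries 1 and 2.* Here $d_n=p=o(n)$. When $R=\infty$, the minimizers of $\hat\sigma_h^2$ form an affine set. By the proof of Lemma A5 this set is bounded with high probability, so it is a single point. The Hessian of $\hat\sigma_h^2$, which does not depend on $a$, is then nonsingular, and $\hat g_h$ is linear in $a$. Hence $a'\check\beta=\hat\theta_a$ with high probability, and the theorems apply. $\square$

*Proof of Proposition 1.* The residual $r=X_j-E(X_j\mid X_{-j})$ is a linear form in $X$, so $E(r\varepsilon)=0$. Equivalently,
$$E\,\mathrm{cov}\{X_j,\mu(X)\mid X_{-j}\}=E\,\mathrm{cov}\{X_j,\dot b(\beta^{*\prime}X)\mid X_{-j}\}.$$
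The covariance of a variable with a nondecreasing function of itself is nonnegative, and it vanishes only if that function of the variable is almost surely constant. So the left side is nonnegative, and it is zero exactly when $\mu(X)$ is almost surely a function of $X_{-j}$.

The right side has the sign of $\beta_j^*$, because $\dot b$ is strictly increasing and $r$ is not almost surely zero, by Condition 3. The nonincreasing case is symmetric. $\square$

For the lower bound we hide the useful covariate of § 4.1 in a random sparse direction. Put $k_0=\min(k,p-1)$, $b=\lfloor(p-1)/k_0\rfloor$ and $D_n=k_0\log(eb)$. Since $k_0\ge k/2$ and $b\ge\max\{1,p/(4k)\}$, we have $D_n\ge d_n/5$.

Choose $k_0$ disjoint blocks of $b$ coordinates in $\mathbb R^{p-1}$. Draw a unit vector $u$ by placing, independently in each block, one entry $\pm k_0^{-1/2}$ with uniform position and sign.

**LEMMA A6.** *If $y=ru+G$, where $r>0$ and $G$ is standard normal and independent of $u$, then $E\|E(u\mid y)\|^2\le(2r^2/D_n)^{1/2}$.*

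*Proof.* Let $\tilde u$ be a draw from the posterior, conditionally independent of $u$ given $y$. The left side equals $E(u'\tilde u)$. The mutual information between $u$ and $\tilde u$ is at most that between $u$ and $y$, which is at most $r^2/2$.

Write $\Lambda=\log(eb)$. For $0<x\le1/2$, the Donsker–Varadhan inequality, with two independent copies of $u$ as the reference law, gives
$$xD_nE(u'\tilde u)\le\frac{r^2}2+k_0\log\Big\{1+\frac{\cosh(x\Lambda)-1}b\Big\}\le\frac{r^2}2+x^2D_n .$$
The last step uses $\cosh(x\Lambda)-1\le x^2\Lambda^2e^{\Lambda/2}/2$, $b=e^{\Lambda-1}$ and $\Lambda e^{-\Lambda/2}\le2/e$. Take $x=r/(2D_n)^{1/2}$. If this exceeds $1/2$, the claimed bound exceeds one and holds trivially. $\square$

*Proof of Theorem 3.* We construct a family in $\mathcal P_n$, bound the Fisher information of its mixture over $u$, and apply the van Trees inequality.

*Step 1: the family.* Let $P_0$ be the finitely supported law in the relevant example of § 4.1. Let $A_{jk}$, $B_{jk}$ and $\psi=(\psi_1,\psi_2)'$ refer to that law. Put
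$$\phi=\psi_1/A_{11},\qquad V_0=E_0(\phi^2),\qquad dP_\alpha=(1+\alpha\phi/V_0)\,dP_0$$
for small $|\alpha|$. The Fisher information of this family at zero is $1/V_0$.

Let $\beta(\alpha)$ be the least false parameter under $P_\alpha$ of the model containing $X_1$ alone. It is smooth by the implicit function theorem. In both models the derivative of the population score with respect to $\alpha$ at zero is $E_0(\psi_1\phi)/V_0=A_{11}$. Hence $\dot\beta(0)=1$, where dots now denote derivatives in $\alpha$.

Let $\varepsilon_\alpha$ be the residual of this one-covariate fit. It is $\dot\ell\{Y,\beta(\alpha)X_1\}$ for the generalized linear model, and $\Delta-v\int_{[0,Y]}m_0^{-1}dF$, computed under $P_\alpha$, for the Cox model. In either case, the population score of an additional covariate $W$ at coefficient zero is $E_\alpha(\varepsilon_\alpha W)$. Define
$$f_\alpha=(1+c_1\alpha)\Big\{X_2-\varepsilon_\alpha\frac{E_\alpha(\varepsilon_\alpha X_2)}{E_\alpha(\varepsilon_\alpha^2)}\Big\},$$
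with $c_1$ chosen so that $E_0(f_0\dot f_0)=0$. Then $f_0=X_2$ and $E_\alpha(\varepsilon_\alpha f_\alpha)=0$. For small $|\alpha|$, the functions $f_\alpha$, $1/f_\alpha$ and $\dot f_\alpha$ are bounded.

Fix a small $\rho>0$. Let $P_{\alpha,u}$ be the law obtained by drawing from $P_\alpha$ and using the covariates $(X_1,W)$, where
$$W=\rho f_\alpha u+G$$
and $G\sim N(0,I_{p-1})$ is independent of the draw. Its least false parameter is $\{\beta(\alpha),0,\dots,0\}'$.

Its matrices $A$ and $B$ are block diagonal. Each has a $2\times2$ block for $(X_1,u'W)$ and is a positive multiple of the identity on the remaining directions. The blocks and the multiples do not depend on $n$, $p$ or $u$, and they are continuous in $(\rho,\alpha)$. At $\rho=\alpha=0$ the blocks are diagonal with positive entries. At $\alpha=0$ the off-diagonal entry is $0$ for $A$ and $\rho B_{12}$ for $B$. Consequently $g_\infty$ is a multiple of $u$, and at $\alpha=0$,
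$$g_\infty=-\frac{\rho B_{12}\,u}{A_{11}\{\rho^2B_{22}+E_0(\varepsilon_0^2)\}},\qquad\sigma_0^2=V_0,$$
$$\sigma_\infty^2=V_\infty:=V_0-\frac{\rho^2B_{12}^2}{A_{11}^2\{\rho^2B_{22}+E_0(\varepsilon_0^2)\}}.$$

So there are constants $\rho_0,c_2>0$ such that, for $\rho\le\rho_0$, we have $V_0-V_\infty\ge c_2\rho^2$, and $\|g_\infty\|_1\le k_0^{1/2}/2\le R$ for small $|\alpha|$. The moment conditions hold because the example has finite support and $G$ is Gaussian. Put
$$\mathcal Q_n=\{P_{\alpha,u}:|\alpha|\le n^{-1/4},\ u\text{ in the support of the prior}\}.$$
For large $C_0$ and $n$, this set lies in $\mathcal P_n$, and on it $\sigma_0^2\to V_0$ and $\sigma_\infty^2\to V_\infty$ uniformly.

*Step 2: the information in the mixture.* Reveal the $n$ complete draws from $P_\alpha$ to the statistician, which can only lower the minimax risk. Let $\mathbf f\in\mathbb R^n$ contain the values of $\rho f_\alpha$ at these draws. The remaining data form the matrix $\mathbf W=\mathbf fu'+\mathbf G$.

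After mixing over $u$, the score for $\alpha$ is the score of the $n$ draws plus $E(\dot{\mathbf f}'\mathbf Gu\mid\text{data})$. The second term has mean zero given the draws, so the two terms are uncorrelated.

Condition on the draws. The posterior of $u$ depends on $\mathbf W$ only through $y=\mathbf W'\mathbf f/\|\mathbf f\|$, which has the form in Lemma A6 with $r=\|\mathbf f\|$. Split $\dot{\mathbf f}$ into $\dot{\mathbf f}_\parallel$, parallel to $\mathbf f$, and $\dot{\mathbf f}_\perp$, orthogonal to it.

The vector $\mathbf G'\dot{\mathbf f}_\perp=\mathbf W'\dot{\mathbf f}_\perp$ is a function of the data and is independent of $(u,y)$. The orthogonal part of the score is therefore $\dot{\mathbf f}_\perp'\mathbf W\,E(u\mid y)$. By Lemma A6 its second moment is at most
$$\|\dot{\mathbf f}\|^2(2\|\mathbf f\|^2/D_n)^{1/2}\le C\rho^3n(n/d_n)^{1/2}.$$

The parallel part is a function of $y$, so it is uncorrelated with the orthogonal part. By Jensen's inequality its second moment is at most $\|\dot{\mathbf f}_\parallel\|^2=(\dot{\mathbf f}'\mathbf f)^2/\|\mathbf f\|^2$. Fix $J>0$ and let $|\alpha|\le Jn^{-1/2}$. Then $E_\alpha(f_\alpha\dot f_\alpha)=O(n^{-1/2})$, and $\|\mathbf f\|^2/n$ is bounded away from zero. Hence $E\|\dot{\mathbf f}_\parallel\|^2=O(1)$.

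The Fisher information $\mathcal I_n(\alpha)$ of the mixture therefore satisfies, uniformly on this interval,
$$\mathcal I_n(\alpha)/n\le V_0^{-1}+C\rho^3(n/d_n)^{1/2}+o(1).\tag{A13}$$

*Step 3: the risk bound.* Give $\alpha$ the squared-cosine prior on $[-Jn^{-1/2},Jn^{-1/2}]$, whose Fisher information is $\pi^2n/J^2$. The van Trees inequality (Gill & Levit, 1995) states that the Bayes risk satisfies
$$E\{T-\beta(\alpha)\}^2\ge\frac{\{E\dot\beta(\alpha)\}^2}{E\,\mathcal I_n(\alpha)+\pi^2n/J^2}.$$
It applies here because the model is a smoothly parameterized finite mixture of Gaussian laws.

Projecting $T$ onto the range of $\beta(\alpha)$ over this interval does not increase its error, and it makes $n\{T-\beta(\alpha)\}^2\le5J^2$ for large $n$. The bound therefore applies to $r_K$ with $K=5J^2$.

Let $\chi=\liminf d_n/n$, and first suppose that $\chi>0$. Using (A13), letting $n\to\infty$ and then $J\to\infty$, we obtain
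$$\lim_{K\to\infty}\liminf_{n\to\infty}\,\inf_T\sup_{P\in\mathcal Q_n}r_K(T,P)\ge V_0-C\rho^3\chi^{-1/2}.$$
For $\chi=\infty$ this is (ii). Subtracting $V_\infty$ leaves at least $c_2\rho^2-C\rho^3\chi^{-1/2}$. Taking $\rho$ to be a small multiple of $\min(1,\chi^{1/2})$ proves (i).

If $\chi=0$, use the same family with $\rho=0$. Then $W$ is ancillary and $V_\infty=V_0$, and the van Trees inequality gives the lower bound zero required by (i).

For (iii), if $d_n=o(n)$ then Condition 4 holds on $\mathcal P_n$ for large $n$, and $\sigma_R=\sigma_\infty$ there. Theorem 1 or Theorem 2 supplies the estimator. Conversely, an estimator with the stated limit satisfies
$$\limsup_{n\to\infty}\sup_{P\in\mathcal P_n}\{r_K(T,P)-\sigma_\infty^2(P)\}\le0$$
for every $K$. If $d_n/n$ does not tend to zero, this contradicts the argument for (i) applied along a subsequence. $\square$

## REFERENCES

ALTONJI, J. G. & SEGAL, L. M. (1996). Small-sample bias in GMM estimation of covariance structures. *J. Bus. Econ. Statist.* **14**, 353–66.

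BACH, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Statist.* **4**, 384–414.

BELLONI, A., CHERNOZHUKOV, V., CHETVERIKOV, D., HANSEN, C. & KATO, K. (2018). High-dimensional econometrics and regularized GMM. arXiv:1806.01888.

BRADIC, J., FAN, J. & JIANG, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. *Ann. Statist.* **39**, 3092–120.

BREUSCH, T., QIAN, H., SCHMIDT, P. & WYHOWSKI, D. (1999). Redundancy of moment conditions. *J. Economet.* **91**, 89–111.

BÜHLMANN, P. & VAN DE GEER, S. (2015). High-dimensional inference in misspecified linear models. *Electron. J. Statist.* **9**, 1449–73.

CHAMBERLAIN, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Economet.* **34**, 305–34.

CHANG, J., TANG, C. Y. & WU, T. T. (2018). A new scope of penalized empirical likelihood with high-dimensional estimating equations. *Ann. Statist.* **46**, 3185–216.

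CRAGG, J. G. (1983). More efficient estimation in the presence of heteroscedasticity of unknown form. *Econometrica* **51**, 751–63.

DONALD, S. G., IMBENS, G. W. & NEWEY, W. K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. *J. Economet.* **117**, 55–93.

FAN, J., LIU, H., SUN, Q. & ZHANG, T. (2018). I-LAMM for sparse learning: simultaneous control of algorithmic complexity and statistical error. *Ann. Statist.* **46**, 814–41.

FAN, J. & LV, J. (2011). Nonconcave penalized likelihood with NP-dimensionality. *IEEE Trans. Info. Theory* **57**, 5467–84.

GILL, R. D. & LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

HANSEN, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica* **50**, 1029–54.

HUANG, J., SUN, T., YING, Z., YU, Y. & ZHANG, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. *Ann. Statist.* **41**, 1142–65.

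KONG, S., YU, Z., ZHANG, X. & CHENG, G. (2021). High-dimensional robust inference for Cox regression models using desparsified Lasso. *Scand. J. Statist.* **48**, 1068–95.

LENG, C. & TANG, C. Y. (2012). Penalized empirical likelihood and growing dimensional general estimating equations. *Biometrika* **99**, 703–16.

LI, K.-C. & DUAN, N. (1989). Regression analysis under link violation. *Ann. Statist.* **17**, 1009–52.

LIN, D. Y. & WEI, L. J. (1989). The robust inference for the Cox proportional hazards model. *J. Am. Statist. Assoc.* **84**, 1074–8.

LIN, L., SU, F., MOU, W., DING, P. & WAINWRIGHT, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

LOH, P.-L. & WAINWRIGHT, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* **45**, 2455–82.

LU, W., GOLDBERG, Y. & FINE, J. P. (2012). On the robustness of the adaptive lasso to model misspecification. *Biometrika* **99**, 717–31.

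NEWEY, W. K. & WINDMEIJER, F. (2009). Generalized method of moments with many weak moment conditions. *Econometrica* **77**, 687–719.

PLAN, Y. & VERSHYNIN, R. (2013). One-bit compressed sensing by linear programming. *Commun. Pure Appl. Math.* **66**, 1275–97.

SCHICK, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14**, 1139–51.

SHAH, R. D. & BÜHLMANN, P. (2023). Double-estimation-friendly inference for high-dimensional misspecified models. *Statist. Sci.* **38**, 68–91.

VAN DER VAART, A. W. & WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

WAGER, S., DU, W., TAYLOR, J. & TIBSHIRANI, R. J. (2016). High-dimensional regression adjustments in randomized experiments. *Proc. Nat. Acad. Sci.* **113**, 12673–8.

ZHANG, H. H. & LU, W. (2007). Adaptive Lasso for Cox's proportional hazards model. *Biometrika* **94**, 691–703.

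ZHANG, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli* **19**, 2277–93.

ZOU, H. (2006). The adaptive lasso and its oracle properties. *J. Am. Statist. Assoc.* **101**, 1418–29.
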